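# The Statistical Cost of Local NE-Regret: Near-Tight Bounds for Online Min-max Problems on I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Nash equilibrium (NE)-regret scores an online nonconvex-strongly-concave learner by its stationarity on the last $w$ losses. The algorithm TSODA makes this regret $O(T/w^2)$ over $T$ rounds. We study how far such a guarantee can be strengthened to stationarity of the population game when the losses are i.i.d. We assume unit bounds on values, gradients and smoothness, condition number $\kappa\ge2$, and dimensions $m\ge2$ and $n\ge1$ for the minimizer and the maximizer. Put
$$\rho_x=\min\{1,\kappa m/w,\sqrt{m/w}\},\qquad \rho_y=\min\{1,\kappa/w,\sqrt{n/w}\}.$$
Up to logarithmic factors, we determine both ends of the worst-case trade-off in all four parameters. For universal constants $c,C$ and $w\ge C\kappa$, the best average squared population gradient compatible with local NE-regret at most $cT/w$ is $\rho_x+\rho_y$. Conversely, the best long-run local NE-regret per round compatible with a vanishing population gradient is $\rho_y$. The lower bounds hold for every learner, and the upper bounds use global optimization. For TSODA, with its analyzed stepsizes and tolerance at most $c\sqrt w$, the worst-case average squared population gradient is instead $\min\{1,\kappa^2m/w\}$, again up to a logarithm.

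## 1 Introduction

Online min-max optimization models two players who act repeatedly while their payoff function changes. If the payoff is nonconvex in the minimizing variable, a global saddle value is no longer a tractable benchmark. Huang et al. (2023) therefore adapted the local regret of Hazan et al. (2017). They average the last $w$ payoffs, maximize the average over $y$, and charge the learner the squared gradient of the result. Their algorithm TSODA has local NE-regret $O(T/w^2)$, which is optimal in $T$ and $w$.

One reason they give for the window is that it suppresses noise when the losses are unbiased samples of one game. In that case the object of interest is the **population game**. At a fixed point, averaging reduces the squared gradient noise only to order $1/w$. A learner that pays $1/w^2$ per round must therefore adapt to the particular losses in its window. This raises two questions.

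First, *how close to population stationarity can such a learner stay?* A nonconvex window has many stationary points, and the learner may choose among them. A failure of uniform convergence at one point says nothing about that choice. A lower bound has to cover every approximate stationary point in $\mathbb R^m$.

Second, *what does the maximizer add to the cost?* Its best response can amplify sampling error by the condition number, and it can also fit the window itself. These two effects turn out to follow different laws.

### 1.1 Our contributions

All results concern i.i.d. losses under the normalization of Section 2, with $\kappa\ge2$ and $m\ge2$.

- We prove that local NE-regret at most $cT/w$ forces **population regret** (the sum of squared population gradients) $\Omega((\rho_x+\rho_y)T)$ in the worst case. Sublinear population regret forces local NE-regret $\Omega(\rho_yT)$. Both bounds hold even if the learner knows the distribution and all future losses (Theorem 1).

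- We match both bounds up to a logarithm, the first for $w\ge C\kappa$ and the second as $T\to\infty$ (Theorem 2). The matching rule uses global optimization. For $m\le n\le w$, the first rate has four regimes in $\kappa$, and it is constant in two of them.

- We show that TSODA, with tolerance at most $c\sqrt w$, has worst-case population regret $\widetilde\Theta(T\min\{1,\kappa^2m/w\})$ (Theorem 3). The same lower bound holds for any learner that has local NE-regret at most $cT/w$ and, on average, minimizes the population objective to a small constant accuracy (Theorem 4).

We do not determine the curve between the two ends in general.

### 1.2 Related Work

**Online Nonconvex and Min-max Optimization.** Hazan et al. (2017) convert local regret into a stochastic guarantee when all losses are identical and only the oracle is noisy. That reduction does not cover random losses. Windowed regret has also been studied for bilevel problems (Jia et al., 2026). For convex-concave games, Cardoso et al. (2019) and Vyas & Bullins (2026) show that value-based NE-regret conflicts with individual regret. The conflict studied here is statistical and occurs without drift.

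**Generalization in Min-max Optimization.** The closest result is that of Zhang et al. (2022, Theorem 3.1). On compact domains, the empirical primal gradient from $w$ samples converges uniformly at rate $\widetilde O(\kappa\sqrt{m/w})$. This extends work on minimization (Mei et al., 2018; Foster et al., 2018), and Zhu et al. (2024) give localized versions. Our upper bound for TSODA adapts this covering argument. We show that TSODA attains this rate, whereas the best choice of stationary point follows a different law. Recent lower bounds for stochastic min-max problems (Zhou, 2026; Zhang et al., 2026) count oracle calls and do not address this choice.

**Overfitting Constructions.** Empirical minimizers can fail to generalize in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016), and so can gradient descent (Amir et al., 2021). From this literature we take the idea of making the decision encode the sample. We detect the encoding by a correlation score, as in fingerprinting arguments (Bun et al., 2014). Our upper bounds use replace-one stability (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010) and the norm penalty of Ekeland (1974).

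### 1.3 Notations

Norms are Euclidean (operator norms for matrices), except $\|\cdot\|_1$. Projection onto $\mathcal Y$ is $\mathcal P_{\mathcal Y}$. The letters $c,C$ denote positive universal constants that may change between statements. We write $\Lambda=\log(2\kappa w)$, and a tilde hides logarithmic factors.

## 2 Problem Setup

An *instance* is a nonempty compact convex set $\mathcal Y\subset\mathbb R^n$ together with a distribution over continuously differentiable losses $f(x,y)$, where $x\in\mathbb R^m$ and $y\in\mathcal Y$. We impose three assumptions throughout.

**Assumption 1** (Regularity). *On $\mathbb R^m\times\mathcal Y$, we have $|f|\le1$ and $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.*

**Assumption 2** (Strong Concavity). *Each $f(x,\cdot)$ is $1/\kappa$-strongly concave on $\mathcal Y$, where $\kappa\ge2$.*

**Assumption 3** (I.I.D. Stream). *The losses $f_t$, $t\ge1-w$, are independent draws from the distribution.*

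The first two are the assumptions behind the $O(T/w^2)$ bound of Huang et al. (2023), with the constants set to one. The learner chooses $x_t$ after seeing all losses before $f_t$. The $w$ losses preceding round 1 make every window full.

For any $F$ satisfying Assumptions 1 and 2, write
$$\Phi_F(x)=\max_{y\in\mathcal Y}F(x,y),\qquad y_F(x)=\arg\max_{y\in\mathcal Y}F(x,y).$$
The window average $F_{t,w}=\frac1w\sum_{i=0}^{w-1}f_{t-i}$ and the population loss $\bar f=\mathbb Ef_t$ both satisfy these assumptions. We denote their primal functions by $\Phi_{t,w}$ and $\bar\Phi$, and put $\bar y=y_{\bar f}$. For a finite sample $S$ of losses, $F_S$ is its average and $\Phi_S=\Phi_{F_S}$.

**Motivating Application.** The experiments of Huang et al. (2023) split a dataset at random, train a robust classifier on the pieces in order, and report accuracy on the next piece. This is close to an i.i.d. stream evaluated out of sample.

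## 3 What Does Fitting the Window Cost?

### 3.1 Population Regret

**Definition 1.** *The expected local NE-regret and the population regret are*
$$\mathfrak R_w(T)=\mathbb E\sum_{t=1}^T\|\nabla\Phi_{t,w}(x_t)\|^2,\qquad \mathfrak R_{\rm pop}(T)=\mathbb E\sum_{t=1}^T\|\nabla\bar\Phi(x_t)\|^2 .$$

**Why This Metric?** It applies the same stationarity criterion to the game that generates the losses. Both quantities are at most $T$, so a population regret of order $T$ is the worst possible.

Our bounds involve three rates, each between $1/w$ and $1$:
$$\rho_x=\min\Big\{1,\frac{\kappa m}{w},\sqrt{\frac mw}\Big\},\qquad \rho_y=\min\Big\{1,\frac\kappa w,\sqrt{\frac nw}\Big\},\qquad \rho_d=\min\Big\{1,\frac{\kappa^2m}{w}\Big\}.$$

### 3.2 Lower Bounds

**Theorem 1** (Lower Bounds for Every Learner). *For all $m\ge2$, $n\ge1$, $w\ge1$ and $\kappa\ge2$, there are two instances with the following property. For every $T$ and all random points $x_1,\dots,x_T$, which may depend on the entire stream,*
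$$w\,\mathfrak R_w(T)+\mathfrak R_{\rm pop}(T)/\rho_x\ge cT\quad\text{on the first instance,}\tag{1}$$
$$\mathfrak R_w(T)+\mathfrak R_{\rm pop}(T)\ge c\rho_yT\quad\text{on the second instance.}\tag{2}$$

The first instance uses a scalar maximizer, and the second uses a scalar minimizer. Thus $\rho_x$ measures overfitting by $x$ as amplified by $y$, while $\rho_y$ measures overfitting by $y$ alone.

## 4 FTP: Follow the Peak

### 4.1 Proposed Algorithm

For a sample $S$ of $N$ losses, choose
$$\operatorname{Peak}(S)\in\arg\max_{x\in\mathbb R^m}\big\{\Phi_S(x)-\|x\|/N^2\big\},$$
breaking ties lexicographically. The maximum exists because $\Phi_S$ is bounded and continuous.

**Algorithm 1** (Follow the Peak). At round $t$, play one of the following.

- *Window version, FTP-W:* $x_t=\operatorname{Peak}(f_{t-w},\dots,f_{t-1})$.
- *History version, FTP-H:* $x_t=\operatorname{Peak}(f_{1-w},\dots,f_{t-w})$.

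**Discussions about the Rule.** FTP maximizes a function that the $x$-player is meant to minimize. Definition 1 permits this, since it measures only gradients. FTP serves to identify the optimal rates, and we do not propose it as a training method.

### 4.2 Theoretical Guarantees

**Theorem 2** (Upper Bounds). *On every instance, FTP-W satisfies*
$$\mathfrak R_w(T)\le14\kappa T/w^2,\qquad \mathfrak R_{\rm pop}(T)\le C\Lambda(\rho_x+\rho_y)T,$$
*and FTP-H satisfies*
$$\mathfrak R_w(T)\le C\Lambda\rho_yT+C\sqrt{(m+n)T\log(2\kappa T)},\qquad \mathfrak R_{\rm pop}(T)\le C\kappa m\log^2(2\kappa T).$$

Since $\rho_y\ge1/w$, Theorems 1 and 2 immediately give the following.

**Corollary 1** (Both Ends of the Trade-off). *Let $m\ge2$.*

1. *Let $w\ge C\kappa$ and $14\kappa/w^2\le b\le c/w$. Among learners with $\mathfrak R_w(T)\le bT$ on every instance, the optimal worst-case value of $\mathfrak R_{\rm pop}(T)/T$ lies between $c(\rho_x+\rho_y)$ and $C\Lambda(\rho_x+\rho_y)$.*
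2. *Among learners with $\mathfrak R_{\rm pop}(T)=o(T)$ on every instance, the optimal worst-case value of $\limsup_{T}\mathfrak R_w(T)/T$ lies between $c\rho_y$ and $C\Lambda\rho_y$.*

**Dependence on the Condition Number.** For $m\le n\le w$ and $w\ge C\kappa$, the population regret per round is as follows, up to logarithms. The last column comes from Theorem 3.

| Range of $\kappa$ | Optimum in Corollary 1(1) | TSODA |
|---|---|---|
| $\kappa\le\sqrt{w/m}$ | $\kappa m/w$ | $\kappa^2m/w$ |
| $\sqrt{w/m}\le\kappa\le\sqrt{wm}$ | $\sqrt{m/w}$ | $1$ |
| $\sqrt{wm}\le\kappa\le\sqrt{wn}$ | $\kappa/w$ | $1$ |
| $\kappa\ge\sqrt{wn}$ | $\sqrt{n/w}$ | $1$ |

**Between the Two Ends.** In the last two rows $\rho_y\ge\rho_x$. There, (2) shows that the entire long-run curve is one step, up to logarithms: the cost stays at order $\rho_y$ until the budget $b$ reaches order $\rho_y$, and then drops to zero. In the first two rows, for budgets between $1/w$ and $\rho_y$, we only place the cost between $c\rho_y$ and $C\Lambda\rho_x$.

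## 5 TSODA on I.I.D. Streams

### 5.1 The Algorithm

We use the simultaneous updates and stepsizes from the analysis of Huang et al. (2023). Start at $x_0=0$ and any fixed $y_0\in\mathcal Y$. To obtain $(x_t,y_t)$, begin at $(x_{t-1},y_{t-1})$, set $F=F_{t-1,w}$ and $\eta=1/(8\kappa^3)$, and repeat the update
$$x^+=x-\eta\nabla_xF(x,y),\qquad y^+=\mathcal P_{\mathcal Y}\big(y+\nabla_yF(x,y)\big)$$
until the current pair satisfies
$$(4\kappa+2)^2\|y-y^+\|^2+\|\nabla_xF(x,y)\|^2\le\delta^2/(2w^2).\tag{3}$$

### 5.2 Theoretical Guarantees

**Theorem 3** (Population Regret of TSODA). *Let $m\ge2$ and $0<\delta\le c\sqrt w$. On every instance, TSODA has $\mathfrak R_{\rm pop}(T)\le C\rho_dT\log(2\kappa w/\delta)$. On some instance, it has $\mathfrak R_{\rm pop}(T)\ge c\rho_dT$ for every $T$.*

In particular, TSODA can have linear population regret whenever $w\le\kappa^2m$. The next theorem shows that, on the same instance, any learner that both fits the window and minimizes pays the rate $\rho_d$.

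**Theorem 4** (Cost of Minimizing). *On the hard instance of Theorem 3, all random points $x_1,\dots,x_T$ satisfy*
$$w\,\mathfrak R_w(T)+\frac{\mathfrak R_{\rm pop}(T)}{\rho_d}+\mathbb E\sum_{t=1}^T\big(\bar\Phi(x_t)-\inf\bar\Phi\big)\ge cT .$$

## 6 Proof Overview

### 6.1 Key Ideas in the Lower Bounds

*Encoding.* Split $x=(u,v)$. In coordinate $v_j$, the window sees $a\cos v_j+g_j\sin v_j$, where $g_j$ is sampling noise of typical size $a$. Every critical point has $\tan v_j=g_j/a$. Hence $g_j\sin2v_j\ge0$ at minima and maxima alike, and no choice of critical points can cancel the score $\sum_jg_j\sin2v_j$. The score has order $\min\{1,\sqrt{m/w}\}$ in the window and is zero in the population.

*Amplification.* The score tilts the maximizer, which changes the derivative in $u$. We make the population derivative a sine and this change a cosine, so the two cannot be small together.

*Overfitting by the maximizer.* For (2), the noise acts directly on $y$, and $u$ modulates the strength of concavity. The window's derivative in $u$ then contains the squared norm of the maximizer's error.

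### 6.2 Key Ideas in the Upper Bounds

Near a maximum of $\Phi_F$, the squared $x$-gradient at any $y$ is controlled by the suboptimality of $y$ *in value*. This suboptimality is at most $\kappa/2$ times a squared gradient error, which gives $\kappa m/w$. It also changes by only $O(1/w)$ when one loss is replaced, regardless of $\kappa$. That fact produces the plateau $\sqrt{m/w}$.

For TSODA, we show that the iterates stay within a polynomial distance of an earlier iterate that is independent of the window. A covering argument then applies even though the domain is unbounded.

## 7 Conclusions

For normalized i.i.d. losses, we determined both ends of the trade-off between local NE-regret and population stationarity up to logarithms, the first for $w\ge C\kappa$ and the second in the long run. We also determined the population regret of TSODA up to a logarithm. It remains open to find the intermediate curve when $\rho_x\gg\rho_y$, and to decide whether an efficient learner can attain the rates of FTP.

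# Appendices

## A Technical Lemmas

Let $F,F'$ satisfy Assumptions 1 and 2. By Lin et al. (2020, Lemma 4.3), $y_F$ is $\kappa$-Lipschitz, and $\Phi_F$ is $(1+\kappa)$-smooth with $\nabla\Phi_F(x)=\nabla_xF(x,y_F(x))$. Strong concavity at a midpoint, together with $|F|\le1$, gives $\operatorname{diam}(\mathcal Y)^2\le16\kappa$.

**Lemma A.1.** *Fix $x$, and put $y=y_F(x)$, $y'=y_{F'}(x)$ and $\nu=\|\nabla(F-F')(x,y')\|$. Then*
$$\|y-y'\|\le\kappa\nu,\qquad \Phi_F(x)-F(x,y')\le\kappa\nu^2/2,\qquad \|\nabla\Phi_F(x)-\nabla\Phi_{F'}(x)\|\le(1+\kappa)\nu.$$

*Proof.* Let $d=\|y-y'\|$. Optimality of $y'$ for $F'$ gives $\langle\nabla_yF(x,y'),y-y'\rangle\le\nu d$. Strong concavity and optimality of $y$ then give
$$\frac{d^2}{2\kappa}\le F(x,y)-F(x,y')\le\nu d-\frac{d^2}{2\kappa}.$$
The first two claims follow. The third follows from the first by smoothness. ∎

Call $x$ an *$\varepsilon$-peak of $F$* if $\Phi_F(x')\le\Phi_F(x)+\varepsilon$ whenever $\|x'-x\|\le1$.

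**Lemma A.2.** *If $x$ is an $\varepsilon$-peak of $F$, then for every $y\in\mathcal Y$,*
$$\|\nabla_xF(x,y)\|^2\le2\big(\Phi_F(x)-F(x,y)+\varepsilon\big).$$

*Proof.* The vector $p=\nabla_xF(x,y)$ has norm at most one. By smoothness,
$$F(x,y)+\|p\|^2/2\le F(x+p,y)\le\Phi_F(x+p)\le\Phi_F(x)+\varepsilon.\qquad∎$$

For an i.i.d. sample $S$ of size $N$, define
$$\nu(x)=\|\nabla(F_S-\bar f)(x,\bar y(x))\|,\qquad \Gamma(x)=\Phi_S(x)-F_S(x,\bar y(x)),$$
$$U(x,y)=|(F_S-\bar f)(x,y)|+\|\nabla(F_S-\bar f)(x,y)\|.$$

**Lemma A.3.** *Let $B\subset\mathbb R^m$ be a fixed ball of radius $R\ge1$, and let $L=\log(2\kappa NR)$. Then:*

*(a)* $\mathbb E\sup_B\nu^2\le CmL/N$.

*(b)* $\mathbb E\sup_{B\times\mathcal Y}U^2\le C(m+n)L/N$. *For fixed $x$,* $\mathbb E\sup_{y}U(x,y)^2\le Cn\log(2\kappa N)/N$.

*(c)* $\mathbb E\sup_B\Gamma\le C\min\big\{\kappa mL/N,\ \kappa/N+\sqrt{mL/N},\ \sqrt{(m+n)L/N}\big\}$.

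*Proof.* Let $W$ be any of $\nu,\Gamma,U$. It is $4\kappa$-Lipschitz in its argument, and replacing one loss changes it by at most $4/N$. At each fixed argument, McDiarmid's inequality gives $\mathbb P(W-\mathbb EW\ge z)\le e^{-Nz^2/8}$.

An index set of diameter $D$ in $\mathbb R^d$ has a $1/(4\kappa N)$-net of size $M\le(1+8\kappa ND)^d$. Passing to the net changes $W-\mathbb EW$ by at most $2/N$. Also $\int_0^\infty\min\{1,Me^{-Nz/8}\}\,dz=8(1+\log M)/N$. A union bound therefore gives
$$\mathbb E\sup\,(W-\mathbb EW)_+^2\le Cd\log(2+\kappa ND)/N.\tag{4}$$

At fixed arguments, independence gives $\mathbb E\nu^2\le1/N$ and $\mathbb EU\le2/\sqrt N$. With (4), this proves (a) and (b).

By Lemma A.1, $\Gamma\le\kappa\nu^2/2$. With (a), this gives the first bound in (c). It also gives $\mathbb E\Gamma(x)\le\kappa/(2N)$, so (4) yields the second. Finally, optimality of $\bar y(x)$ gives $\Gamma(x)\le2\sup_yU(x,y)$, so (b) yields the third. ∎

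## B Missing Proof of Section 3

In each construction, the loss ignores unused coordinates, and unused coordinates of $\mathcal Y$ are fixed at zero.

### B.1 Supporting Lemmas

Fix an integer $1\le k\le w$, and put
$$a=(wk)^{-1/2},\qquad s=ka=\sqrt{k/w}\le1.$$
Each loss is indexed by a uniform pair $(J,\xi)\in\{1,\dots,k\}\times\{\pm1\}$. For a window $S$ of $w$ losses, let
$$g_j=\frac1w\sum_{i\in S}\xi_i\mathbf 1\{J_i=j\},\qquad X_j=\frac{g_j}a,\qquad Z=\frac1k\sum_{j=1}^k\min\{X_j^2,1\}.$$

**Lemma B.1.** *The event $\mathcal E=\{Z\ge1/8,\ \|g\|_1\le4s\}$ has probability at least $1/13$.*

*Proof.* We have $\mathbb EX_j^2=1$ and $\mathbb EX_j^4=k/w+3(w-1)/w\le4$. Since $\min\{z,1\}\ge z/2-z^2/16$ for $z\ge0$, it follows that $\mathbb EZ\ge1/4$. As $Z\le1$, we get $\mathbb P(Z\ge1/8)\ge1/7$.

Next, $\mathbb E\|g\|_1^2\le k\,\mathbb E\|g\|^2=s^2$, so $\mathbb P(\|g\|_1>4s)\le1/16$. Finally, $1/7-1/16>1/13$. ∎

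**The encoding family.** Take $k=\min\{m-1,w\}$, so that
$$s^2\ge\tfrac12\min\{1,m/w\}.\tag{5}$$
Let $x=(u,v)\in\mathbb R\times\mathbb R^k$, let $\mathcal Y=[-r,r]$ with $r\le1$, and let $\beta=2^{-12}$. Define
$$f(u,v,y)=h(u,y)+\frac1{12}\Big[a\sum_{j=1}^k\cos v_j+\xi\sin v_J+\beta\xi y\sin2v_J\Big].\tag{6}$$
The bracket is affine in $y$. Its value, gradient and Hessian have norms at most $s+1+\beta$, $a\sqrt k+1+3\beta$ and $a+1+6\beta$, all below $3$. Hence Assumptions 1 and 2 hold if $h$ is $1/\kappa$-strongly concave in $y$ and its value, gradient and Hessian have norms at most $3/4$.

Put
$$\Psi_\tau(u)=\max_{|y|\le r}\{h(u,y)+\tau y\},\qquad \tau(v)=\frac\beta{12}\sum_jg_j\sin2v_j .$$
Then
$$\Phi_S(u,v)=\Psi_{\tau(v)}(u)+\frac1{12}\sum_j(a\cos v_j+g_j\sin v_j),\qquad \bar\Phi(u,v)=\Psi_0(u)+\frac a{12}\sum_j\cos v_j.\tag{7}$$

**Lemma B.2.** *Let $c_1=2^{-13}$ and $c_2=\beta/384$. On $\mathcal E$, every $x=(u,v)$ with $\|\nabla\Phi_S(x)\|\le c_1/\sqrt w$ satisfies $c_2s\le\tau(v)\le s/4$.*

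*Proof.* The upper bound follows from $\|g\|_1\le4s$. For the lower bound, put $e_j=g_j\cos v_j-a\sin v_j$. Then
$$g_j\sin2v_j=2\sin v_j\,(e_j+a\sin v_j)\ge2a\sin^2v_j-2|e_j|.$$
Since $|\cos v_j|+|\sin v_j|\ge1$, we also have $|g_j|\le|e_j|+(a+|g_j|)|\sin v_j|$.

Put $\theta_j=|g_j|/(a+|g_j|)\le1$. The last inequality gives $|\sin v_j|\ge\theta_j-|e_j|/a$, and hence $\sin^2v_j\ge\theta_j^2-2|e_j|/a$. Using $\theta_j^2\ge\frac14\min\{X_j^2,1\}$ and summing over $j$, we obtain
$$\sum_jg_j\sin2v_j\ge sZ/2-6\|e\|_1.$$

Let $\hat y\in[-1,1]$ be the window's maximizer at $x$. Then $12\,\partial_{v_j}\Phi_S=e_j+2\beta\hat yg_j\cos2v_j$, so
$$6\|e\|_1\le72\sqrt k\,\|\nabla\Phi_S\|+12\beta\|g\|_1\le(72c_1+48\beta)s\le s/32.$$
The score is therefore at least $s/16-s/32=s/32$, which gives $\tau(v)\ge c_2s$. ∎

### B.2 Proof of Theorem 1

**First instance.** Use (6) with
$$K=\min\{\kappa,2/s\}\ge2,\qquad r=Ks/2,\qquad \lambda=s\sqrt K,$$
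$$h(u,y)=\frac{\lambda^2}{32}\cos\frac u\lambda-\frac{(y-q(u))^2}{2K},\qquad q(u)=\frac{Ks}{32}\sin\frac u\lambda .$$
By (5), $\lambda^2=\min\{\kappa s^2,2s\}$ lies in $[\rho_x/2,\,2]$. We have $|y-q|\le17Ks/32$, $|q'|\le\sqrt K/32$ and $|q''|\le1/(32s)$. These give
$$|h|\le\tfrac12,\quad |h_u|\le\tfrac\lambda{16},\quad |h_y|\le\tfrac{17}{32},\quad |h_{uu}|\le\tfrac1{16},\quad |h_{uy}|\le\tfrac1{32},\quad h_{yy}=-\tfrac1K\in[-\tfrac12,-\tfrac1\kappa].$$
So the instance satisfies our assumptions.

For $0\le\tau\le s/4$, the unconstrained maximizer $q(u)+K\tau$ lies in $[-r,r]$. Thus
$$\Psi_\tau(u)=\frac{\lambda^2}{32}\cos\frac u\lambda+\tau q(u)+\frac{K\tau^2}2.$$
If also $\tau\ge c_2s$, then
$$|\Psi_\tau'|+2|\Psi_0'|\ge|\Psi_0'|+|\Psi_\tau'-\Psi_0'|\ge\frac\lambda{32}\Big|\sin\frac u\lambda\Big|+\frac{c_2\lambda}{32}\Big|\cos\frac u\lambda\Big|\ge\frac{c_2\lambda}{32}.$$

Now work on $\mathcal E$ and take any $x$. Either $w\|\nabla\Phi_S(x)\|^2>c_1^2$, or Lemma B.2, (7) and the last display give $\|\nabla\Phi_S(x)\|^2+\|\nabla\bar\Phi(x)\|^2\ge c\rho_x$. Since $w\ge1/\rho_x$, in both cases
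$$w\|\nabla\Phi_S(x)\|^2+\|\nabla\bar\Phi(x)\|^2/\rho_x\ge c.$$
On $\mathcal E$ this holds simultaneously for all $x$. Apply it to the window of round $t$ at $x=x_t$, take expectations using Lemma B.1, and sum over $t$. This proves (1).

**Second instance.** Now take $k=\min\{n,w\}$, with $a,s,g,Z,\mathcal E$ defined for this $k$. Put
$$K=\min\{\kappa,2/a\}\ge2,\qquad r=Ka/2\le1,\qquad \lambda^2=K/w=\min\{\kappa/w,2s\}\in[\rho_y,2].$$
Let $\mathcal Y=[-r,r]^k$, and for scalar $u$ define
$$f(u,y)=\frac{\lambda^2}{32}\cos\frac u\lambda-\frac{\phi(u)}{2K}\|y\|^2+\frac{\xi y_J}8,\qquad \phi(u)=1+\frac{1+\sin(u/\lambda)}{32}\in\Big[1,\frac{17}{16}\Big].$$
This loss is $1/K$-strongly concave in $y$. On $\mathcal Y$ we have $\|y\|\le K/(2\sqrt w)$, and so $\|y\|^2/(2K)\le\lambda^2/8$. Therefore
$$|f|\le\tfrac12,\quad |f_u|\le\tfrac\lambda{16},\quad \|\nabla_yf\|\le\tfrac{21}{32},\quad |f_{uu}|\le\tfrac1{16},\quad \|\nabla^2_{uy}f\|\le\tfrac1{64},\quad \|\nabla^2_{yy}f\|\le\tfrac{17}{32},$$
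and our assumptions hold.

The population maximizer is $0$, so $\bar\Phi'(u)=-\frac\lambda{32}\sin(u/\lambda)$. The window's maximizer has coordinates $\hat y_j=\mathcal P_{[-r,r]}\big(Kg_j/(8\phi(u))\big)$. Hence
$$|\hat y_j|\ge\frac{Ka}9\min\{1,|X_j|\},\qquad \|\hat y\|^2\ge\frac{K\lambda^2Z}{81}.$$
On $\mathcal E$ it follows that
$$|\Phi_S'(u)-\bar\Phi'(u)|=\frac{|\cos(u/\lambda)|}{64K\lambda}\|\hat y\|^2\ge2^{-16}\lambda\,|\cos(u/\lambda)|.$$
As before, $|\Phi_S'|+2|\bar\Phi'|\ge2^{-16}\lambda$ at every $u$. Thus $|\Phi_S'|^2+|\bar\Phi'|^2\ge c\rho_y$ everywhere on $\mathcal E$. Taking expectations and summing over rounds proves (2). ∎

## C Missing Proof of Section 4

### C.1 Supporting Lemmas

**Lemma C.1.** *Let $S$ be an i.i.d. sample of size $N$, let $\hat x=\operatorname{Peak}(S)$, and let $L=\log(2\kappa N)$. Then $\|\hat x\|\le2N^2$, the point $\hat x$ is an $N^{-2}$-peak of $F_S$, and*
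$$\mathbb E\|\nabla\bar\Phi(\hat x)\|^2\le\frac{CmL}N+C\min\Big\{\frac{\kappa mL}N,\ \frac\kappa N+\sqrt{\frac{mL}N},\ \sqrt{\frac{(m+n)L}N}\Big\}.$$

*Proof.* Comparing the penalized objective at $\hat x$ and at $0$ gives the norm bound. Comparing it at $\hat x$ and at points within distance one gives the peak property. Lemma A.2 with $y=\bar y(\hat x)$ then yields
$$\|\nabla\bar\Phi(\hat x)\|^2\le2\nu(\hat x)^2+2\|\nabla_xF_S(\hat x,\bar y(\hat x))\|^2\le2\nu(\hat x)^2+4\Gamma(\hat x)+4N^{-2}.$$
Apply Lemma A.3(a) and (c) with $R=2N^2$. ∎

**Lemma C.2.** *Let $x$ be a fixed $\varepsilon$-peak of $\bar f$, and let $S$ be an i.i.d. sample of size $w$. Then $\mathbb E\|\nabla\Phi_S(x)\|^2\le C\Lambda\rho_y+4\varepsilon$.*

*Proof.* Write $S=(f_1,\dots,f_w)$, $\hat y=y_{F_S}(x)$ and $\zeta_i(y)=\nabla_x(f_i-\bar f)(x,y)$. Lemma A.2, applied to $\bar f$, gives
$$\|\nabla\Phi_S(x)\|^2\le2A_1+4A_2+4\varepsilon,$$
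where
$$A_1=\Big\|\frac1w\sum_i\zeta_i(\hat y)\Big\|^2,\qquad A_2=\bar\Phi(x)-\bar f(x,\hat y).$$

Let $\hat y'$ be the maximizer after $f_1$ is replaced by an independent copy. Lemma A.1 gives $\|\hat y-\hat y'\|\le2\kappa/w$. By symmetry, $\bar\Phi(x)\le\mathbb EF_S(x,\hat y)=\mathbb Ef_1(x,\hat y)$. By independence, $\mathbb E\bar f(x,\hat y)=\mathbb Ef_1(x,\hat y')$. Hence $\mathbb EA_2\le2\kappa/w$.

Each $\zeta_i$ has norm at most $2$ and is $2$-Lipschitz. If $w\ge2$, the function $\langle\zeta_1(y),\zeta_2(y)\rangle$ is therefore $8$-Lipschitz. It has mean zero at $y=\hat y'$, because $f_1$ is independent of $(\hat y',f_2)$. Expanding the square and using symmetry gives $\mathbb EA_1\le4/w+16\kappa/w$, which also holds for $w=1$. So $\mathbb E(2A_1+4A_2)\le C\kappa/w$.

Alternatively, $A_1\le\sup_yU(x,y)^2$ and $A_2\le2\sup_yU(x,y)$. For $n\le w$, Lemma A.3(b) gives $\mathbb E(2A_1+4A_2)\le C\Lambda\sqrt{n/w}$. Together with $\|\nabla\Phi_S\|\le1$, these bounds prove the claim. ∎

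### C.2 Proof of Theorem 2

**FTP-W.** The point $x_t$ is a $w^{-2}$-peak of $F=F_{t-1,w}$, and $\|\nabla(F_{t,w}-F)\|\le2/w$ everywhere. Let $y'$ maximize $F_{t,w}(x_t,\cdot)$. Lemma A.1 gives $\Phi_F(x_t)-F(x_t,y')\le2\kappa/w^2$. By Lemma A.2,
$$\|\nabla\Phi_{t,w}(x_t)\|^2\le\frac8{w^2}+2\|\nabla_xF(x_t,y')\|^2\le\frac{8\kappa+12}{w^2}\le\frac{14\kappa}{w^2}.$$

The population bound is trivial if $\rho_x+\rho_y\ge1$. Otherwise $m<w$ and $m/w\le\rho_x$, and we apply Lemma C.1 with $N=w$. If $\rho_x=\kappa m/w$, use the first entry of the minimum. If $\rho_x=\sqrt{m/w}$, use the second entry when $\rho_y=\kappa/w$ and the third when $\rho_y=\sqrt{n/w}$. Each case gives at most $C\Lambda(\rho_x+\rho_y)$ per round.

**FTP-H.** At round $t$ the rule uses $t$ losses, so Lemma C.1 gives $\mathbb E\|\nabla\bar\Phi(x_t)\|^2\le C\kappa m\log(2\kappa t)/t$. Summing proves the population bound.

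Let $U$ refer to those $t$ losses, and let $B$ be the ball of radius $2t^2+1$ about the origin. On $B$, their primal function differs from $\bar\Phi$ by at most $\sup_{B\times\mathcal Y}U$. So $x_t$ is an $\varepsilon_t$-peak of $\bar f$, where $\varepsilon_t=t^{-2}+2\sup_{B\times\mathcal Y}U$. Lemma A.3(b) gives
$$\mathbb E\varepsilon_t\le C\sqrt{(m+n)\log(2\kappa t)/t}.$$
The pair $(x_t,\varepsilon_t)$ is independent of $f_{t-w+1},\dots,f_t$. Condition on it, apply Lemma C.2, and sum over $t$. ∎

## D Missing Proof of Section 5

### D.1 Supporting Lemmas

**Lemma D.1.** *Each inner loop of TSODA terminates, and*
$$\|\nabla\Phi_{t-1,w}(x_t)\|\le\delta/w,\qquad \|x_t-x_{t-1}\|\le1+3200\kappa^2w^2/\delta^2.$$

*Proof.* We follow the two-timescale analysis of Lin et al. (2020). At an inner iterate, put $p=\|\nabla_xF(x,y)\|$ and $e=\|y-y_F(x)\|$. A projected gradient step of unit size satisfies $\|y^+-y_F(x)\|^2\le(1-1/\kappa)e^2$ (Beck, 2017, Theorem 10.29). Consequently,
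$$\frac e{2\kappa}\le\|y-y^+\|\le2e,\qquad e^+\le\Big(1-\frac1{2\kappa}\Big)e+\kappa\eta p.$$
When (3) holds, the first inequality gives $\|\nabla\Phi_F(x)\|^2\le2p^2+2e^2\le\delta^2/w^2$.

Convexity of the square and $2\kappa$-smoothness of $\Phi_F$ give
$$(e^+)^2\le\Big(1-\frac1{2\kappa}\Big)e^2+2\kappa^3\eta^2p^2,\qquad \Phi_F(x^+)\le\Phi_F(x)-\Big(\frac\eta2-\kappa\eta^2\Big)p^2+\frac\eta2e^2.$$
Thus $V=\Phi_F(x)+2\kappa\eta e^2$ decreases by at least $\frac\eta4(p^2+e^2)$ per step. Since $e^2\le16\kappa$, we have $V\in[-1,3]$.

The left side of (3) is at most $100\kappa^2(p^2+e^2)$. So any iterate that fails (3) has $p^2+e^2\ge\delta^2/(200\kappa^2w^2)$. The loop therefore makes at most $1+3200\kappa^2w^2/(\eta\delta^2)$ steps, and each step moves $x$ by at most $\eta$. ∎

**The hard instance.** Use (6) with $k=\min\{m-1,w\}$, $r=1$ and
$$h(u,y)=\frac{y\sin u}8-\frac{y^2}{2\kappa}.$$
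Its value, gradient and Hessian have norms at most $3/8$, $\sqrt{26}/8$ and $5/8$. So our assumptions hold.

**Lemma D.2.** *There is a universal $c_3>0$ such that, for this instance and on $\mathcal E$, every $x=(u,v)$ with $|\cos u|\ge1/2$ satisfies*
$$w\|\nabla\Phi_S(x)\|^2+\|\nabla\bar\Phi(x)\|^2/\rho_d\ge c_3.$$

*Proof.* We may assume $\|\nabla\Phi_S(x)\|\le c_1/\sqrt w$. Then $\tau=\tau(v)\ge c_2s$ by Lemma B.2.

The maximizer defining $\Psi_\tau$ is $y_\tau=\mathcal P_{[-1,1]}\big(\kappa(\frac18\sin u+\tau)\big)$, and $\Psi_\tau'=\frac18y_\tau\cos u$. Compare the tilts $\tau$ and $0$. Either one of the two maximizers has absolute value one, or they differ by $\kappa\tau$. Using (5), we get
$$|\Psi_\tau'|+|\Psi_0'|\ge\tfrac1{16}\min\{1,\kappa\tau\}\ge c_2\sqrt{\rho_d}/32.$$
The claim follows from (7) and $w\ge1/\rho_d$. ∎

**Lemma D.3.** *On this instance, every inner iterate of TSODA has $|u|<1$.*

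*Proof.* Number the inner steps consecutively across rounds. Each has the form
$$u_{i+1}=u_i-\frac\eta8y_i\cos u_i,\qquad y_{i+1}=\mathcal P_{[-1,1]}\Big(\Big(1-\frac1\kappa\Big)y_i+\frac{\sin u_i}8+\tau_i\Big),$$
where $|\tau_i|\le\beta/12$ because $\|g\|_1\le1$. If $u_i\in[1/2,1]$, then $\frac18\sin u_i+\tau_i\ge1/20$, and so $y_{i+1}\ge\min\{y_i,0\}+1/20$.

Suppose $u_i\ge1$ first occurs at $i=i_1$. Let $i_0<i_1$ be the last index with $u_{i_0}\le1/2$, which exists since $u_0=0$. Then $y_i\ge0$ for $i_0+21\le i<i_1$, so these steps do not increase $u$. It follows that $u_{i_1}\le1/2+21\eta/8<1$, a contradiction. Reversing the signs of $u,y,\tau$ excludes $u_i\le-1$. ∎

### D.2 Proof of Theorem 3

**Upper bound.** Let $S=(f_{t-w},\dots,f_{t-1})$. The point $x_{\max\{t-w,0\}}$ is independent of $S$. By Lemma D.1, $x_t$ lies in the ball of radius $R=w(1+3200\kappa^2w^2/\delta^2)$ about that point. By Lemmas A.1 and D.1,
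$$\|\nabla\bar\Phi(x_t)\|\le\delta/w+(1+\kappa)\nu(x_t).$$
Condition on the center and apply Lemma A.3(a). For $\delta\le\sqrt w$ we have $\log(2\kappa wR)\le C\log(2\kappa w/\delta)$. Hence
$$\mathbb E\|\nabla\bar\Phi(x_t)\|^2\le C\,\frac{\kappa^2m}w\log(2\kappa w/\delta).$$
Combine this with $\|\nabla\bar\Phi\|\le1$ and sum over $t$.

**Lower bound.** Use the hard instance and let $\delta^2\le c_3w/2$. By Lemma D.3, the point $x_t$ has $\cos u\ge\cos1>1/2$. By Lemma D.1, $w\|\nabla\Phi_S(x_t)\|^2\le c_3/2$ for the same window $S$. Lemmas D.2 and B.1 then give $\|\nabla\bar\Phi(x_t)\|^2\ge c_3\rho_d/2$ with probability at least $1/13$. Sum over $t$. ∎

### D.3 Proof of Theorem 4

Suppose $|\cos u|<1/2$. Choosing $y=\frac14\operatorname{sign}(\sin u)$ gives
$$\Psi_0(u)\ge\frac{\sqrt3}{64}-\frac1{32\kappa}>\frac1{100}.$$
Since $\Psi_0(0)=0$, (7) implies $\bar\Phi(x)-\inf\bar\Phi>1/100$. If instead $|\cos u|\ge1/2$, Lemma D.2 applies.

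Thus, on $\mathcal E$, every $x$ satisfies
$$w\|\nabla\Phi_S(x)\|^2+\frac{\|\nabla\bar\Phi(x)\|^2}{\rho_d}+\bar\Phi(x)-\inf\bar\Phi\ge\min\Big\{c_3,\frac1{100}\Big\}.$$
Apply this to the window of round $t$ at $x=x_t$, take expectations using Lemma B.1, and sum over $t$. ∎
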